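# TIGHT BOUNDS FOR MATRIX STEP-SIZE ACCELERATION OF GD UNDER STRONG CONVEXITY

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider gradient descent on $L$-smooth, $\mu$-strongly convex functions when every step size is a *positive semidefinite matrix* chosen in advance. The matrices may have any norm and need not commute. Let $\kappa=L/\mu\ge2$, $\rho=1+\sqrt2$, and $\nu=\log_\rho2\approx0.786$. In sufficiently high dimension, we prove that $N$ such steps leave a worst-case relative squared distance of at least $\exp[-C\min\{N^{1/\nu}/\kappa,\,N/\kappa^{\nu}\}]$. The scalar Silver schedule attains this bound at every horizon, up to the constant $C$. Hence the iteration complexity of matrix schedules is $\Theta(\kappa^\nu\log(1/\varepsilon))$ in both the *non-anytime* and *anytime* settings, with no logarithmic gap. Lower bounds with this exponent were known only for scalar step sizes. For commuting matrices, including coordinate-wise step sizes, a dimension polynomial in $N$ suffices.

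## 1 Introduction

Can a schedule of *preconditioners*, fixed in advance, accelerate gradient descent (GD) more than a schedule of scalar step sizes? The scalar case is now understood. The Silver schedule reaches accuracy $\varepsilon$ in $O(\kappa^{\nu}\log(1/\varepsilon))$ steps (Altschuler & Parrilo, 2025). Anonymous (2026) matches this up to a factor $(\log\kappa)^{0.322}$, and Jeong & Hong (2026) match it up to a constant.

These lower bounds rely on each update being parallel to the gradient. A matrix step also moves the iterate sideways, and strong convexity feeds that displacement back into later gradients. The iterate thereby stores past gradients, as a momentum variable does. To our knowledge, the only lower bound for general matrix schedules is the one for all first-order methods (Nemirovsky & Yudin, 1983), which leaves the gap

$$\Omega(\kappa^{0.5}\log(1/\varepsilon))\ \longleftrightarrow\ O(\kappa^{0.786}\log(1/\varepsilon)).\tag{1.1}$$

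### 1.1 Problem Setup

Write $\mathcal F_{\mu,L}(\mathbb R^d)$ for the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $x^\star$ for the minimizer. A *matrix schedule* is a list $H_1,\dots,H_N$ of symmetric positive semidefinite $d\times d$ matrices. It may depend on $\mu,L,N,d$, but not on $f$ or $x_0$. Its iterates and worst-case ratio are

$$x_t=x_{t-1}-H_t\nabla f(x_{t-1}),\qquad R=\sup_{f\in\mathcal F_{\mu,L}(\mathbb R^d),\ x_0\ne x^\star}\frac{\|x_N-x^\star\|^2}{\|x_0-x^\star\|^2}.$$

The choice $H_t=\eta_tI$ with $\eta_t\ge0$ is the setting of Anonymous (2026). Diagonal matrices give coordinate-wise learning rates and block coordinate descent in any fixed order.

We put $\alpha=1/\nu$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 1.2 Our Contributions

We close the gap (1.1).

**Theorem 1.1** (Convergence rate lower bound)**.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge2$ and $N\ge1$, and let $H_1,\dots,H_N$ be a matrix schedule on $\mathbb R^d$ satisfying one of these conditions:*

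- **(D1)** *$d\ge(2N)^{CN^2}$;*
- **(D2)** *the matrices commute and $d\ge(2N)^C$;*
- **(D3)** *the largest eigenvalue of each $H_t$ has multiplicity at least $(2N)^C$.*

*Then some $f\in\mathcal F_{\mu,L}(\mathbb R^d)$ and $x_0\ne x^\star$ satisfy*

$$\frac{\|x_N-x^\star\|^2}{\|x_0-x^\star\|^2}\ge\exp\left[-C\min\left\{\frac{N^{\alpha}}{\kappa},\ \frac{N}{\kappa^{\nu}}\right\}\right].\tag{1.2}$$

Condition (D1) places no restriction on the matrices. Condition (D3) covers one-sided preconditioning of a matrix variable with polynomially many columns.

**Corollary 1.2** (Iteration complexity lower bound)**.** *If a schedule as in Thm. 1.1 guarantees $R\le\varepsilon<1$, then $N\ge C^{-1}\kappa^\nu\log(1/\varepsilon)$.*

Both statements are tight. When $N$ is a power of two, the Silver schedule has $R=\exp[-\Theta(\min\{N^\alpha/\kappa,N/\kappa^\nu\})]$ (Altschuler & Parrilo, 2025, Theorem 1.1), and padding with zero steps covers other $N$. For $\varepsilon\le1/2$, a periodic Silver schedule keeps every iterate $\varepsilon$-accurate after $O(\kappa^\nu\log(1/\varepsilon))$ steps (Anonymous, 2026, Theorem 1.3).

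### 1.3 Related Work

Thm. 1.1 contains the main theorem of Anonymous (2026). It enlarges the class of schedules, removes the logarithmic loss, and is polynomially stronger in the exponent when $N\ll\kappa^\nu$.

The closest work is Jeong & Hong (2026), who prove $R\ge\exp(-CN\kappa^{-\nu})$ for scalar schedules, including those with negative steps. The scalar case of (1.2) also follows from their step count (their Theorem 2.2). What is new here is therefore the matrix case. We do not cover negative steps.

Our proof assumes none of these lower bounds, but it borrows several ideas. Checkpoints are due to Ma & Chen (2026), chains of Huber functions to Jung et al. (2026), and bent trajectories to Ye & Liu (2026). Repetition of the schedule appears in Liu & Ye (2026) and Anonymous (2026). From Jeong & Hong (2026) we take the plan of counting long steps at an extremal scale, the average over thresholds, and the scalar inequality in Lem. A.1. Treating four intervals together near the Silver proportions is also their idea. Our use of Tverberg's theorem follows Knill et al. (2000).

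The ingredients specific to matrices are Lem. 2.1, the relay of Lem. 3.2, and the slowly varying profiles of Sec. 3.2.

## 2 Proof of the Main Result

We deduce Thm. 1.1 from one lemma and two propositions, which are proved later. Normalize $L=4$, so that $\mu=4/\kappa\le2$. We may assume $R\le1$. It suffices to bound the supremum $R$, since enlarging $C$ then gives an instance.

For a unit vector $v$, consider $P(\lambda)=\langle v,(I-\lambda H_N)\cdots(I-\lambda H_1)v\rangle$. Isotropic quadratics show that $|P|\le\sqrt R$ on $[2,4]$. Bernstein's ellipse inequality then gives $|P|\le9^N\sqrt R$ on the complex unit disc. Since $P(0)=1$ and $P'(0)=-\sum_t\langle v,H_tv\rangle$,

$$R\ge81^{-N},\qquad\|H_t\|\le9^N.\tag{2.1}$$

Repeat the schedule periodically up to time $T=2N^3$. One step multiplies the distance to $x^\star$ by at most $1+4\cdot9^N\le e^{4N}$. Hence every instance satisfies

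$$\|x_s-x^\star\|\le e^{4N^2}R^{\lfloor s/N\rfloor/2}\|x_0-x^\star\|\qquad(s\le T).\tag{2.2}$$

The **block** $\mathcal B(v)$ of a vector $v$ is the span of all $(I-\mu H_t)\cdots(I-\mu H_{s+1})v$ with $0\le s\le t\le T$. It contains $v$ and every $H_tv$. The **profile** of a unit vector $v$ is the periodic sequence $h_t=\langle v,H_tv\rangle\ge0$.

The next lemma, proved in Appx. C, supplies many orthogonal blocks with prescribed profiles.

**Lemma 2.1** (Supply of coordinates)**.** *There are an $N$-periodic sequence $m_t\ge0$, a subspace $\mathcal U\neq\{0\}$, and pairwise orthogonal subspaces $\mathcal K_1,\dots,\mathcal K_{2T+1}$ with the following properties.*

1. *For $v\in\mathcal U$ and every $t$, the block $\mathcal B(v)$ lies in the span of the eigenvectors of $H_t$ with eigenvalue at most $m_t$.*
2. *For each $r$ with $m_r\ge1/N$, there is a profile $\omega^{(r)}$ with $\omega^{(r)}_r\ge m_r/2$.*
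3. *For each $i$ and each convex combination $h$ of these profiles, some unit vector $v\in\mathcal U$ has profile $h$ and $\mathcal B(v)\subseteq\mathcal K_i$.*

We call $m_t$ the *size* of step $t$, and we call the convex combinations in item 3 *available*.

**Proposition 2.2** (Step count)**.** *There is an absolute $K\ge400$ such that, with $\bar A=1/(K\mu)$,*

$$\#\{t\le N:m_t\ge a\}\le CNa^{-\nu}\qquad(0<a\le\bar A).$$

**Proposition 2.3.** *If $\max_tm_t\ge\bar A\ge1$, then $R\ge\exp(-CN\kappa^{-\nu})$.*

*Proof of Thm. 1.1.* If $\bar A<1$, then $\kappa$ is bounded and (2.1) suffices.

If $\max_tm_t\ge\bar A\ge1$, Prop. 2.2 gives $N\ge c\kappa^\nu$. Then $N\kappa^{-\nu}\le CN^\alpha/\kappa$, and Prop. 2.3 gives (1.2).

Otherwise every size is below $\bar A$. By Prop. 2.2, the $j$-th largest size is at most $(CN/j)^\alpha$, so $\sum_{t\le N}m_t\le CN^\alpha$. Integrating the count also gives $\sum_{t\le N}m_t\le CN\bar A^{1-\nu}$. Take $f=\frac\mu2\|\cdot\|^2$ and a unit vector $x_0\in\mathcal U$. By Lem. 2.1,

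$$\|x_N\|\ge\prod_{t\le N}(1-\mu m_t)\ge\exp\Big(-2\mu\sum_{t\le N}m_t\Big),$$

which proves (1.2). □

## 3 Checkpoint Selection and Construction of Transfers

We select some steps as **checkpoints** and call the steps strictly between two consecutive checkpoints a **gap**. Our hard function passes a signal from one coordinate to another across the gaps. For a set $I$ of steps, write $m(I)=\sum_{t\in I}m_t$ and $h(I)=\sum_{t\in I}h_t$.

### 3.1 From a Single Coordinate to a Chain of Signals

A *coordinate* is a function $z=\langle v,x\rangle$ with $v$ as in Lem. 2.1(3). Each coordinate uses its own $\mathcal K_i$, and a coordinate not yet used is *fresh*. We use at most two fresh coordinates per step, so the supply suffices. The objective is

$$f(x)=\tfrac\mu2\|x\|^2+F(z^1,z^2,\dots),$$

where $F$ is a sum of *components*. Each component is nonnegative, convex, $1$-smooth, and zero at the origin. Each coordinate occurs in at most two components. Thus $f\in\mathcal F_{\mu,4}$ and $x^\star=0$. We start at the unit vector of the first coordinate.

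Every component is the Moreau envelope of a convex function $\psi\ge0$. The envelope vanishes where $\psi$ does, and its gradient at a point $x$ equals $g$ exactly when $g\in\partial\psi(x-g)$.

The iterates split over the blocks. Let $y_t$ be the part of $x_t$ in $\mathcal B(v)$, and let $g_t$ be the value of $\partial_zF$ at $x_{t-1}$. Then $y_t=(I-\mu H_t)y_{t-1}-g_tH_tv$. Lem. 2.1(1) gives $h_t\le m_t$ and $\|H_tv\|^2\le m_th_t$, so

$$\begin{gathered}z_t=z_{t-1}-h_tg_t+e_t,\qquad|e_t|\le\mu\sqrt{m_th_t}\,\|y_{t-1}\|,\\ \|y_t\|\le\max\{1,\mu m_t\}\|y_{t-1}\|+|g_t|\sqrt{m_th_t}.\end{gathered}\tag{3.1}$$

The *drift* $e_t=-\mu\langle H_tv,y_{t-1}\rangle$ is the memory effect described in Sec. 1. Suppose a block starts an interval $I$ at zero, $|g_t|\le\delta$ on $I$, and $\mu m(I)\le1$. Cauchy–Schwarz then gives, throughout $I$,

$$\|y_t\|\le\delta\sqrt{m(I)h(I)},\qquad\sum_{t\in I}|e_t|\le\mu\,m(I)h(I)\,\delta.\tag{3.2}$$

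For a checkpoint $s$ with preceding gap $I$, let $W_s=m(I)+m_s$.

**Definition 3.1.** A **signal** of strength $D>0$ at checkpoint $s$ is a coordinate $z$ with profile $h$, occurring in at most one component, together with a threshold $\ell\ge0$, such that:

- **(S1)** $z_t\le\ell$ for $t<s$, and $z_s=\ell+D$;
- **(S2)** $-2D/h_s\le\partial_zF\le0$ everywhere, and if $h_s\ge4$ then $\partial_zF=0$ on $\{z\ge\ell\}$;
- **(S3)** $\|y_s\|\le4DW_s/h_s$.

A signal gives $\|x_s\|\ge D$. If its block was zero at the previous checkpoint and $\mu m(I)\le1$, then (S3) follows from (S2) and (3.1).

A **transfer** adds components that leave $x_0,\dots,x_s$ unchanged and create a signal of strength $D'$ at a later checkpoint. Its *gain* is $\log(D'/D)$. Our first transfer is lossy, but it tolerates long gaps, small checkpoints, and a change of profile (Appx. B.1).

**Lemma 3.2** (Relay)**.** *Consider a signal at $s$ with profile $h$, followed by a gap $I$ and a checkpoint $s'$. Let $h'$ be available, with $h/4\le h'\le4h$ and $h'_{s'}>0$. Suppose that*

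$$1\le M\le\tfrac1{100\mu},\qquad m(I)\le M,\qquad W_s\le M+6h_s,\qquad W_{s'}\le M+6h'_{s'}.$$

*Then some transfer creates a signal at $s'$ with profile $h'$ and gain at least*

$$\log\frac{h'_{s'}}{1+h(I)}-C\log^2Q,\qquad Q=2+\frac{\mu M^2}{\min\{h_s,h'_{s'}\}}.$$

### 3.2 Windows and Their Profiles

Different long steps may act in different directions, so no single profile need detect them all. We let the profile change slowly. Fix $A$ and $n$ such that

$$1\le A\le\bar A,\qquad\max_tm_t\ge A,\qquad\#\{t\le T:m_t\ge a\}\le n(A/a)^\nu\quad(0<a\le A).\tag{3.3}$$

Cut the steps $1,\dots,T$ greedily into cells, closing a cell as soon as its sum of $\min\{m_t,A\}$ reaches $A$. Discard an unfinished last cell. A step of largest size in each cell is its **anchor**. Denote the anchors by $a_1<a_2<\cdots$, and put $a_0=0$. The steps strictly between $a_j$ and $a_{j+1}$ form a **window**.

Every step of size at least $A$ is an anchor, and every window $I$ has $m(I)\le4A$. Every anchor has size at least $1/N$, because a cell of smaller steps would contain a whole period, contrary to (3.3).

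Integrating (3.3) gives

$$\sum_{t\le T}\min\{m_t,a\}\le5nA^\nu a^{1-\nu}\qquad(0<a\le A).\tag{3.4}$$

So there are at most $5n$ anchors, and at most $5n(a/A)^{1-\nu}$ of them have size at most $a$. Therefore

$$\sum_{j\ge1}\log^2(2+A/m_{a_j})\le Cn.\tag{3.5}$$

Let $h^{[j]}$ be the average of the profiles $\omega^{(a_i)}$, $i\ge1$, with weights proportional to $2^{-|i-j|}$. Consecutive profiles are within a factor $4$ of each other, and $h^{[j]}_{a_j}\ge m_{a_j}/6$ for $j\ge1$.

From step $a_j$ until just before the next anchor, we write $h_t=h^{[j]}_t$, and all signals have profile $h^{[j]}$. With the convention $h_0=W_0=A$, the first coordinate is a signal of strength $1$ at time $0$, with $F=0$ and $\ell=0$.

### 3.3 Checkpoint Selection and the Silver Time Scale

Fix $\theta_1\in(0,A]$, $U=\theta_1^\nu$, and a small tolerance $\Delta_0>0$.

Each window is the root of a binary tree of possibly empty intervals. A node $I$ has *mass* $X_I=1+h(I)$. It is a leaf if $h_t\le2$ on $I$. Otherwise we split it at a step $t$ maximizing $h_t$, call the two sides $I_0,I_1$, and set $\beta_I=\beta_t=h_t-1$. Then

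$$X_I=X_{I_0}+X_{I_1}+\beta_I.$$

Put $u_I=\min\{\beta_I,\theta_1\}^\nu$, with $u_I=0$ at leaves. Write $I^+$ for the parent and $I^{++}$ for the grandparent. Each root gets a virtual parent with $u=U$. For an anchor $a$, put $\beta_a=\min\{h_a,A\}$.

An internal node is *high* if $\beta_I>\theta_1$ and *low* otherwise. A low node is **balanced** if

$$\Delta_I:=\max_{i=0,1}|X_{I_i}/\beta_I-\rho|\le\Delta_0.$$

All other nodes, including leaves and virtual parents, are *unbalanced*. If $I$ and $I^+$ are balanced, then $u_{I^+}=(2+O(\Delta_0))u_I$.

A node is **good** if it, its parent, its grandparent, its two children, and its four grandchildren exist and are balanced. Let $\mathbb 1_I$ indicate this. For good $I$, put $\bar\Delta_I=\max\{\Delta_I,\Delta_{I_0},\Delta_{I_1}\}$. Define

$$\begin{aligned}\tau_I&=u_I-\tfrac{25}{77}u_I\mathbb 1_I-\tfrac{11}{77}u_{I^+}\mathbb 1_{I^+},\\ \gamma_I&=\tfrac1{77}(63u_{I^+}-52u_I-11u_{I^{++}})\mathbb 1_I,\\ r_I&=\tau_{I^+}-\tau_I-\gamma_I,\end{aligned}$$

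where $\tau=U$ at a virtual parent. We have $r_I\ge0$ in each of the three possible cases.

- If $I$ is good, then $r_I=\frac{14}{77}u_{I^+}(1-\mathbb 1_{I^+})+\frac{11}{77}u_{I^{++}}(1-\mathbb 1_{I^{++}})$.
- If none of $I,I^+,I^{++}$ is good, then $r_I=u_{I^+}-u_I$.
- Otherwise, $r_I\ge(\frac5{77}-O(\Delta_0))u_I$.

In particular, $\tau$ is nonincreasing down the tree, and $r_I=0$ when $I,I^+,I^{++}$ are all good.

For good $I$, label the splitting steps of $I_0,I,I_1$ by $1,2,3$. Write $\gamma_I=(30+4\iota)u_I/77$, so that $\iota=O(\Delta_0)$. Draw a random *pattern* $\mathcal T$ from

$$\varnothing,\ \{2\},\ \{1,2\},\ \{2,3\},\ \{1,2,3\}\quad\text{with odds}\quad 5+4\iota:9+\iota:5-\iota:5-\iota:6+\iota.\tag{3.6}$$

Then $\mathbb E(-1)^{|\mathcal T|}=0$. Let $V_{\mathcal T}$ be the product of the masses of the intervals left by cutting $I$ at $\mathcal T$, divided by the product of the $\beta$'s of those cuts.

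For a *level* $u=\theta^\nu\in(0,U)$, the checkpoints are the anchors and the splitting steps of the nodes with $\tau_I>u$. The latter satisfy $h_t>\theta$. The gaps are the nodes with $\tau_I\le u<\tau_{I^+}$. A gap is **mixed** if $u<\tau_I+\gamma_I$ and **plain** otherwise. Define the score and the loss by

$$\begin{aligned}\mathcal V(u)&=\sum_{\text{checkpoints }t\ge1}\log\beta_t-\sum_{\text{plain}}\log X_I-\sum_{\text{mixed}}\mathbb E\log V_{\mathcal T},\\ \mathcal L(u)&=\sum_{\text{plain}}\big[C_1\zeta_0+\log(1+\zeta_0\theta/X_I)\big]+C_1\sum_{\text{mixed}}\bar\Delta_I^3.\end{aligned}$$

**Lemma 3.3** (Average score)**.** *Fix $C_1$. If $\Delta_0$ is small enough, and $\zeta_0>0$ is small enough in terms of $\Delta_0$ and $C_1$, then*

$$\int_0^U(\mathcal V-\mathcal L)\,du\ \ge\ U\sum_{j\ge1}\log\frac{\beta_{a_j}}{\theta_1}-CT.$$

The proof is in Appx. A.

### 3.4 A Precise Transfer

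For a level $u=\theta^\nu$, set

$$k=\log\min\{\theta,1/(\mu\theta)\},\qquad\zeta=k^{-1/2}.$$

A gap is **regular** if it is neither first nor last in its window and both adjacent checkpoints have $W\le k^3\theta$. The next lemma, proved in Appx. B.2, realizes the score on regular gaps. It pays the error $\zeta$ only once for a whole string of mixed gaps.

**Lemma 3.4** (Precise transfer)**.** *Let $\Delta_0$ be below, and $k$ above, suitable absolute constants. Suppose a signal is given at checkpoint $s$.*

1. *If a regular plain gap $I$ follows and ends at $s'$, some transfer to $s'$ has gain at least*
$$\log h_{s'}-\log(X_I+\zeta\theta)-C\zeta.$$
2. *If at most $k^{3/4}$ consecutive regular mixed gaps follow, some transfer across all of them has gain at least*
$$\sum_I\big[\log h_{s(I)}-\mathbb E\log V_{\mathcal T}-C\bar\Delta_I^3\big]-C\zeta,$$
*where $s(I)$ is the checkpoint after $I$.*

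## 4 Coupling Transfers into the Hard Function

### 4.1 Total Loss and the Step Count

*Proof of Prop. 2.2.* Let $A\in(0,\bar A]$ attain

$$\Gamma=\max_{0<a\le\bar A}\ a^\nu\,\#\{t\le N:m_t\ge a\}/N.$$

We may assume $\Gamma\ge1$, which forces $A\ge1$. Then (3.3) holds with $n=\Gamma TA^{-\nu}$. This $n$ is exactly the number of steps $t\le T$ of size at least $A$. Hence $n\ge2N^2$, and there are at least $n$ anchors.

Let $C_1$ be twice the constant of Lem. 3.4. Fix $\Delta_0,\zeta_0$ so that Lems. 3.3 and 3.4 hold. Set $\theta_1=A/K_1$, with $1\le K_1\le K$ chosen below. No constant $C$ in this proof depends on $K_1$ or $K$.

Consider a level with $K\le\theta\le\theta_1$. Then $k\ge\log K$, so for large $K$ Lem. 3.4 applies and $\zeta\le\zeta_0$. We cross all gaps in time order.

**First and last gaps of windows.** Use the relay with $M=4A$, changing the profile in the last gap. By (3.5), the terms $C\log^2Q$ sum to at most $Cn\log^2(2+\mu A^2/\theta)$.

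**Other irregular gaps.** Use the relay with $M=\max\{W_s,W_{s'}\}\le4A$, so that $Q\le2+M/\theta$. The intervals defining the $W_s$ are disjoint. By (3.4), at most $C\Gamma Ta^{-\nu}$ non-anchor checkpoints have $W_s\ge a$. Summing over dyadic $a\ge k^3\theta$, and using $3\nu>2$, bounds the loss by $C\Gamma Tu^{-1}k^{-2}$.

A relayed gap may be mixed. In that case $\mathbb E\log V_{\mathcal T}=\log X_I+O(1)$, and the two bounds above absorb the difference.

**Regular gaps.** Use Lem. 3.4(1) on plain gaps. Cut each maximal string of regular mixed gaps into groups of $\lfloor k^{3/4}\rfloor$ and one remainder, and use Lem. 3.4(2). Charge the remainder's error $C\zeta$ to the plain or irregular gap after it. There are at most $6\Gamma T/u$ gaps, so the full groups cost at most $C\Gamma Tu^{-1}k^{-5/4}$.

By (2.2), the total gain is at most $4N^2\le2n$. Since $h_t\ge\beta_t$ at every checkpoint,

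$$\mathcal V(u)-\mathcal L(u)\le Cn\log^2(2+\mu A^2/\theta)+C\Gamma Tu^{-1}k^{-5/4}.\tag{4.1}$$

For $\theta<K$ we use only that all masses are at least one:

$$\mathcal V(u)-\mathcal L(u)\le\sum_{t\le T}\log_+\min\{m_t,A\}\le T\int_1^\infty\min\{1,\Gamma a^{-\nu}\}\frac{da}a=\alpha T(1+\log\Gamma).\tag{4.2}$$

We now integrate over $u$. Because $\mu A^2\le\theta_1$, the first term of (4.1) contributes at most $CnU$. The second contributes at most $C\Gamma T(\log K)^{-1/4}$.

On the other side, (3.5) gives $\sum_j\log(\beta_{a_j}/\theta_1)\ge n\log K_1-Cn$. Apply Lem. 3.3, substitute $nU=\Gamma TK_1^{-\nu}$, and divide by $T$:

$$\Gamma K_1^{-\nu}(\log K_1-C)\le CK^\nu(1+\log\Gamma)+C\Gamma(\log K)^{-1/4}.$$

Choose $K_1$ so that $\log K_1-C\ge1$. Then choose $K$ so that the last term is at most $\Gamma K_1^{-\nu}/2$. What remains bounds $\Gamma/(1+\log\Gamma)$, and hence $\Gamma$, by an absolute constant. □

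### 4.2 From the Step Count to the Rate

*Proof of Prop. 2.3.* By Prop. 2.2, (3.3) holds with $A=\bar A$ and $n=CT\bar A^{-\nu}$. Each period contains a step of size at least $A$. Thus $n\ge2N^2$, and the last anchor $s$ exceeds $T-N$.

Use only the anchors as checkpoints, and cross each window by the relay with $M=4A$. By (3.5), the total gain is at least $-Cn$. Since $\lfloor s/N\rfloor\ge N^2$ and $R\le1$, (2.2) gives

$$-Cn\le4N^2+\tfrac12N^2\log R.$$

Hence $\log R\ge-Cn/N^2\ge-CN\kappa^{-\nu}$. □

## 5 Conclusion

In high dimension, predefined positive semidefinite preconditioners improve the iteration complexity of the Silver schedule by at most a constant factor.

Three questions remain open. We do not know whether polynomial dimension suffices for all noncommuting schedules. Our proof uses $h_t\ge0$ and $\|H_tv\|^2\le m_th_t$, so it does not cover indefinite or nonsymmetric matrices. We also do not determine the best constant $C$.

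## A Checkpoint Selection and Score Bounds

### A.1 One split

Put $c_*=1+1/\sqrt2$, and for $x,y>0$ define

$$\phi(x)=\alpha c_*x^\nu-\log x,\qquad S(x,y)=\phi(x)+\phi(y)-\phi(x+y+1).$$

The following is a form of Lemma 3.2 of Jeong & Hong (2026). We include a proof.

**Lemma A.1.** *Let $\Delta=\max\{|x-\rho|,|y-\rho|\}$. Near $(\rho,\rho)$ we have $S\ge c\Delta^2$. For each $\Delta_0>0$ there is $c_0>0$ such that, for all small enough $\zeta_0$ and all $(x,y)$ with $\Delta>\Delta_0$,*

$$S(x,y)-\log(1+\zeta_0/x)-\log(1+\zeta_0/y)\ge c_0(1+\min\{x,y\})^\nu.$$

*Proof.* We have $x^2\phi''(x)=1-c_*(1-\nu)x^\nu$. So $\phi'$ strictly increases up to a point $x_*\in(\rho,\rho^2)$ and strictly decreases afterwards.

A critical point of $S$ satisfies $\phi'(x)=\phi'(y)=\phi'(x+y+1)$. This forces $x=y<x_*<2x+1$. On that range $\phi'(x)-\phi'(2x+1)$ strictly increases, so there is at most one critical point. It is $(\rho,\rho)$, because $\phi'(\rho)=\phi'(\rho^2)=1$. There $S=0$, and the Hessian $\phi''(\rho)I-\phi''(\rho^2)\mathbf 1\mathbf 1^\top$ is positive definite.

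Assume $x\le y$. Concavity of $t^\nu$ gives $S\ge\phi(x)-c_*(x+1)y^{\nu-1}$. We obtain three facts.

- If $x\le1$, then $S\ge\log(1/x)+\log_+(1/y)-C$. For $y\le1$ this follows directly from the definition of $S$.
- If $x$ stays bounded and $y\to\infty$, then $\liminf S\ge\min\phi=\alpha(1+\log c_*)>0$.
- If $x\ge1$, then $S\ge(\alpha-1)c_*x^\nu-\log x-c_*$.

Thus $S$ attains its infimum in the interior and is positive away from $(\rho,\rho)$. Moreover, $S\ge2c_0(1+x)^\nu$ on $\{\Delta>\Delta_0\}$ for some $c_0>0$.

If $x\ge\sqrt{\zeta_0}$, the two subtracted logarithms total at most $2\sqrt{\zeta_0}\le c_0$. If $x<\sqrt{\zeta_0}$, the first fact bounds the left side below by $-\log(4\sqrt{\zeta_0})-C$, which is large. □

### A.2 Proof of Lemma 3.3

**Step 1: an exact identity.** For an internal node, let $\Lambda_I=\log[\beta_IX_I/(X_{I_0}X_{I_1})]$. Cutting at its splitting step changes the score by $\Lambda_I$.

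This step is a checkpoint on levels of total length $\tau_I$. By (3.6), the patterns of $I$ select it with total weight $\frac{25}{77}u_I\mathbb 1_I$, and those of $I^+$ with total weight $\frac{11}{77}u_{I^+}\mathbb 1_{I^+}$. These three weights add up to $u_I$. Hence

$$\int_0^U\mathcal V\,du=U\sum_j\log\beta_{a_j}-U\sum_{\text{roots}}\log X_I+\sum_{\text{internal}}u_I\Lambda_I.$$

For a low node, put $S_I=S(X_{I_0}/\beta_I,X_{I_1}/\beta_I)$. Then

$$u_I\Lambda_I=u_IS_I+\alpha c_*(X_I^\nu-X_{I_0}^\nu-X_{I_1}^\nu).$$

Call the intervals left after cutting all high nodes *top* nodes. Their number equals the number of anchors plus the number of high nodes. Telescope both kinds of terms, and drop the positive terms $U\log(\beta_I/\theta_1)$ of the high nodes. This gives

$$\int_0^U\mathcal V\,du\ge U\sum_j\log\frac{\beta_{a_j}}{\theta_1}+U\sum_{\text{top}}\phi\Big(\frac{X_I}{\theta_1}\Big)+\sum_{\text{low}}u_IS_I-\alpha c_*\sum_{\text{leaves}}X_I^\nu.\tag{A.1}$$

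Also $\sum_{\text{leaves}}X_I^\nu\le\sum_{\text{leaves}}X_I\le2T$.

**Step 2: charging the plain levels.** Give each unbalanced node a budget:

$$\sigma_I=\begin{cases}(\beta_I+\min\{X_{I_0},X_{I_1}\})^\nu&\text{if $I$ is low},\\ X_I^\nu&\text{if $I$ is a leaf},\\ U&\text{if $I$ is high or virtual}.\end{cases}$$

Node $I$ is a plain gap on levels of total length $r_I\le u_{I^+}$. We claim that

$$\sum_Ir_I\le C\sum_{\text{unbalanced}}\sigma_I.\tag{A.2}$$

If $I^+$ is unbalanced, then $r_I\le\sigma_{I^+}$. Suppose instead that $I^+$ is balanced and $r_I>0$. One of $I,I^+,I^{++}$ is not good, so an unbalanced node lies within tree distance three of $I^+$. Let $J$ be a nearest one. It is adjacent to a balanced node whose $u$-value is comparable to $u_{I^+}$.

If $J$ is the parent of that node, then $\sigma_J\ge u_J\ge cu_{I^+}$.

If $J$ is its child, then $X_J^\nu\ge cu_{I^+}$. Descend from $J$, always to a child of larger mass, until reaching a leaf or a balanced node $J'$. Each move loses mass $\sigma^\alpha$, where $\sigma$ is the budget of the node left behind. If $J'$ is balanced, then $X_{J'}\le7\beta_{J'}\le7\beta_J$. By subadditivity of $t^\nu$, the budgets on this path total at least $X_J^\nu/8$.

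The unbalanced parts of these paths are disjoint for distinct $J$, and each $J$ serves boundedly many $I$. This proves (A.2).

**Step 3: paying the loss.** The mixed part of $\int\mathcal L$ is at most $CC_1\Delta_0\sum_{\text{balanced}}u_I\Delta_I^2$. For small $\Delta_0$, Lem. A.1 shows that the balanced terms of (A.1) cover it.

The logarithmic term of a plain gap $I$ integrates to at most $r_I\log(1+\zeta_0u_{I^+}^\alpha/X_I)$. There are three cases.

- If $I^+$ is balanced, this is at most $\zeta_0r_I$.
- If $I^+$ is low and unbalanced, Lem. A.1 shows that $u_{I^+}S_{I^+}$ covers both children and leaves $c_0\sigma_{I^+}$.
- If $I^+$ is high or virtual, then $r_I=0$ or $I$ is a top node. For $\zeta_0\le2/3$, the inequality $\log(1+t)\le\alpha t^\nu$ gives $\phi(x)-\log(1+\zeta_0/x)\ge\log\frac32$. So each top term covers its own loss and leaves $U\log\frac32$.

The leaf budgets total at most $2T$. Altogether,

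$$\int_0^U(\mathcal V-\mathcal L)\,du\ge U\sum_j\log\frac{\beta_{a_j}}{\theta_1}-CT+\min\{c_0,\log\tfrac32\}\sum\sigma_I-(C_1+1)\zeta_0\sum r_I.$$

By (A.2), the last two terms have a nonnegative sum when $\zeta_0$ is small. □

## B Building and Realizing Transfers

In this appendix, the value of a coordinate *at step $t$* means its value at $x_{t-1}$, where that step evaluates the gradient.

### B.1 Proof of Lemma 3.2

The drift accumulated over a long gap can exceed the signal at either end. We therefore pass the signal through several coordinates, whose lifetimes are short near both ends.

**Step 1: graded marks.** For $s<t\le s'$, let $S_t=\sum_{s<r<t}h'_r$. Put

$$Z=S_{s'}\le M,\qquad b=10^{-4}M/Q^2,\qquad\lambda(S)=\tfrac14\big(b+\min\{S,Z-S\}\big).$$

Set $t_1=s+1$ and $\lambda_i=\lambda(S_{t_i})$. Let $t_{i+1}$ be the first $t\le s'$ with $S_t\ge S_{t_i}+\lambda_i$. Let $t_q$ be the last mark obtained, and put $t_{q+1}=s'+1$. For $i<q$, let $\varrho_i=S_{t_{i+1}}-S_{t_i}\ge\lambda_i$.

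A move starting in $[0,Z/2]$ multiplies $b+S$ by at least $5/4$. Any other move multiplies $b+Z-S$ by at most $3/4$. Hence $q\le C\log Q$. Since $\lambda$ is $\frac14$-Lipschitz, $\lambda_i\le\frac54\varrho_{i-1}$. Since $Z-S_{t_q}<\lambda_q$, we have $\lambda_q\le b/3$.

Put $t_1^-=t_1$. For $i\ge2$, let $t_i^-\in(t_{i-1},t_i]$ be the first $t$ with $S_t>S_{t_i}-\varrho_{i-1}/2$. If $t_i^-<t_i$, minimality of $t_i$ gives $\varrho_{i-1}<2\lambda_{i-1}$. In that case $\lambda_i\ge\lambda_{i-1}/2$, and so $S_{t_i}-S_{t_i^-}\le2\lambda_i$. In all cases,

$$S_t-S_{t_i^-}\le3\lambda_i\qquad(t_i\le t<t_{i+1}).\tag{B.1}$$

**Step 2: the gates.** Let $z^0$ be the signal and $\ell_0$ its threshold. Take fresh coordinates $z^1,\dots,z^q$ with profile $h'$, and set

$$\delta_1=\frac D{10(1+Z)},\qquad\delta_i=\frac{\min\{1,\varrho_{i-1}\}}{50}\,\delta_{i-1}.$$

Gate $i$ is the Moreau envelope of $\delta_i(z^{i-1}-\ell_{i-1}-z^i)_+$. Its gradient is

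$$\min\{\delta_i,\ \tfrac12(z^{i-1}-\ell_{i-1}-z^i)_+\}\,(1,-1).$$

Add the gates in order. For $i\ge2$, let $\ell_{i-1}\ge0$ be the largest value of $z^{i-1}$ at steps $t<t_i^-$. Then gate $i$ does nothing before step $t_i^-$. Also $|\partial_{z^i}F|\le\delta_i$ everywhere.

**Step 3: saturation.** We show by induction that the margin $z^{i-1}-\ell_{i-1}-z^i$ is at least $2\delta_i$ at all steps $t\in[t_i,t_{i+1})$.

Let $i=1$. Since time $s$, the signal's own profile has accumulated at most $4\min\{b,Z\}$. By (S2), (S3), and (3.1), its block has norm at most $(6M/h_s+24)D+2\delta_1\sqrt{MZ}$. Its total drift is therefore at most

$$2\mu\sqrt{Mb}\,(6M/h_s+24)D+4\mu MZ\delta_1\le D/4.$$

The old component can only raise $z^0$. Gate $1$ lowers it by at most $4Z\delta_1$, and $|z^1|\le2Z\delta_1$. The margin is thus at least $\frac34D-6Z\delta_1\ge2\delta_1$.

Let $i\ge2$ and $\varrho=\varrho_{i-1}$. Compare step $t$ with any step before $t_i^-$. In between, gate $i-1$ is saturated on steps of total $h'$-value at least $\varrho/2$, and it never lowers $z^{i-1}$. Since $S_t-S_{t_{i-1}^-}\le5\varrho$, (3.2) bounds the drift of $z^{i-1}$ by $\varrho\delta_{i-1}/4$. By (B.1), gate $i$ lowers $z^{i-1}$ by at most $3\lambda_i\delta_i$, and $|z^i|\le4\lambda_i\delta_i$. The margin is therefore at least

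$$\varrho\delta_{i-1}/4-9\varrho\delta_i\ge2\delta_i.$$

**Step 4: the output.** Write $\delta=\delta_q$. Before step $s'$, coordinate $z^q$ has been active for a total $h'$-value of at most $b$. Its drift through step $s'$ is at most

$$\mu Mb\delta+\mu(M+6h'_{s'})\delta\sqrt{Mb}\le h'_{s'}\delta/4.$$

Gate $q$ is saturated at step $s'$ and never lowers $z^q$. So $z^q_{s'}$ exceeds $\ell_*:=\max_{t<s'}z^q_t$ by at least $\frac34h'_{s'}\delta$.

If $h'_{s'}<4$, use the threshold $\ell'=\ell_*$. Otherwise use $\ell'=\ell_*+\delta$, and replace gate $q$ by the envelope of $\delta(w_1+(w_2)_+)_+$, where

$$w=(z^{q-1}-\ell_{q-1}-\ell',\ \ell'-z^q).$$

The gradient of this envelope in $w$ is the projection onto $\{0\le g_2\le g_1\le\delta\}$. It agrees with the old gate when $w_2\ge\delta$, so the trajectory through time $s'$ is unchanged. Its second entry vanishes when $w_2\le0$.

In both cases $D'\ge h'_{s'}\delta/2$, and (S1)–(S3) hold. Finally, $\varrho_i\ge b/4\ge cQ^{-2}$ gives $\delta\ge\delta_1e^{-C\log^2Q}$. Together with $1+Z\le4(1+h(I))$, this proves the stated gain. □

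### B.2 Proof of Lemma 3.4

**Step 1: an ideal path.** Cut each mixed gap at its three labeled steps into four *pieces*. A plain gap is a single piece. Call the pieces $I_1,\dots,I_J$, and let $t_i$ be the step after $I_i$. Pad them by setting

$$\bar X_i=h(I_i)+k^{-2}\theta,\quad\bar\beta_i=h_{t_i}-k^{-2}\theta\quad(i<J),\qquad\bar X_J=h(I_J)+\zeta\theta.$$

We construct start points $p_i$, end points $q_i$, and gradients $g_i$ in dimension at most $J+1$. With $g_0=0$, they satisfy

$$q_i=p_i-\bar X_ig_i,\qquad p_{i+1}=q_i-\bar\beta_ig_i,\qquad q_J=0,\qquad\|g_J\|=1,\tag{B.2}$$

$$\langle g_i,p_1\rangle\ge0\quad(i\le J),\qquad\langle g_i,g_J\rangle\le0\quad(i<J),\tag{B.3}$$

$$\langle q_i,g_i-g_j\rangle\ge0,\qquad\langle p_i,g_i-g_j\rangle\ge c\theta\|g_i\|^2\qquad(1\le i<J,\ 0\le j\le J,\ j\ne i).\tag{B.4}$$

For a plain gap, take $g_1=1$ and $p_1=\bar X_1\le X_I+\zeta\theta$.

*One mixed gap.* Here $\beta_I\asymp\theta$, because $cu_I\le\tau_I\le u\le u_{I^+}$. Up to $O(\Delta_0+\zeta)$, the padded data divided by $\beta_I$ have the Silver values

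$$\bar X_1=\dots=\bar X_4=\bar\beta_2=1,\qquad\bar\beta_1=\bar\beta_3=1/\rho.$$

Our vectors have one entry for each pattern in (3.6). In entry $\mathcal T$, start from $g_4=1$ and $q_4=0$, and solve (B.2) backward. Impose $q_i=0$ if $i\in\mathcal T$, and $g_i=g_{i+1}$ otherwise. In each entry, $p_i$ has the sign of $g_i$, and so does $q_i$ unless it is zero. Moreover $p_1=(-1)^{|\mathcal T|}\bar V_{\mathcal T}$, where $\bar V_{\mathcal T}$ is the padded version of $V_{\mathcal T}$.

Use the inner product whose weights sum to one and are proportional to $\Pr(\mathcal T)/\bar V_{\mathcal T}$. Then $\|g_4\|=1$, and $\mathbb E(-1)^{|\mathcal T|}=0$ gives $\langle p_1,g_4\rangle=0$ exactly. Also

$$\log\|p_1\|=\tfrac12\log\frac{\mathbb E\bar V_{\mathcal T}}{\mathbb E\bar V_{\mathcal T}^{-1}}=\mathbb E\log V_{\mathcal T}+O(\bar\Delta_I^3+k^{-2}).\tag{B.5}$$

Indeed, $\log V_{\mathcal T}=\log X_I+O(\bar\Delta_I)$, and the variance terms of the numerator and denominator cancel. For the last gap, $k^{-2}$ is replaced by $\zeta$.

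Let $\hat p=p_1/\|p_1\|$. At the Silver values the weights are $(5,9,5,5,6)/30$, and

$$\begin{aligned}g_1&=(1,-\rho,\rho^2,\rho,-\rho^2),&g_2&=(1,-\rho,-\rho,\rho,\rho),\\ g_3&=(1,1,1,-\rho,-\rho),&g_4&=(1,1,1,1,1),\\ \hat p&=(1,-1,1,1,-1),&q_3&=\sqrt2\,(1,1,1,0,0).\end{aligned}$$

Using $\rho^2=2\rho+1$ and $p_3=q_3+g_3$, we compute

$$\begin{aligned}30\,(\langle g_i,g_4\rangle)_{i\le3}&=(4-6\rho,\ 5-3\rho,\ 19-11\rho),\\ 30\,(\langle g_i,\hat p\rangle)_{i\le3}&=(16+36\rho,\ 5+3\rho,\ 1+\rho),\\ 30\,\langle q_3,g_3-g_1\rangle&=\sqrt2\,(9-\rho),\\ 30\,\langle p_3,g_3-g_1\rangle&=3\rho(1+\rho).\end{aligned}$$

By continuity, near the Silver values we have $-0.36<\langle g_i,g_4\rangle<0$ and $\langle g_i,\hat p\rangle>0$ for $i\le3$. This gives (B.3). It also gives the inequalities in (B.4) for $i=4$ and for $(i,j)=(3,1)$.

For every other pair, each entry of $g_i-g_j$ is either identically zero or strictly has the sign of $g_i$. The last entry is of the second kind. So the inequalities in (B.4) hold entry by entry.

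We record two more facts. First, (B.2) and the signs above show that every $p_i$ and $q_i$ has nonnegative inner product with both $\hat p$ and $g_4$. Second, $|g_i|\ge0.95|\hat p|$ entrywise. Hence the inequalities in (B.4) remain true when $g_j$ is replaced by $\lambda\hat p$ with any $\lambda\le0.9$.

*Several mixed gaps.* Scale and embed each five-dimensional configuration so that its $p_1$ equals $-\bar\beta g_4$ of the preceding one. Its other four dimensions are new. Because $p_1\perp g_4$, nonadjacent configurations are orthogonal, and (B.3) holds for the whole path.

For adjacent configurations, inner products involve only the shared line. A point of the earlier one has nonpositive inner product with every gradient of the later one. In the other direction, the checkpoint before a mixed gap $I$ has $\beta\ge\beta_{I^+}\ge X_I/(\rho+\Delta_0)$. So the earlier $\|g_4\|$ is at most $2.5$ times the later one. In the later normalization, each earlier gradient therefore projects to $\lambda\hat p$ with $\lambda\le2.5\cdot0.36=0.9$. This proves (B.4).

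Normalize so that $\|g_J\|=1$. Then $\log\|p_1\|$ is the sum of the terms (B.5), minus the sum of $\log\bar\beta$ over the checkpoints between the gaps. Since $k^{3/4}k^{-2}\le\zeta$, both parts of the lemma follow once we build a transfer with

$$D'/D\ge(1-C\zeta)\,h_{t_J}/\|p_1\|.\tag{B.6}$$

**Step 2: a model trajectory.** Rescale space so that $D=(1+\zeta)\|p_1\|$. Represent the space of Step 1 by a vector $\xi$ whose first axis points along $p_1$. Its first entry is $z-\ell-\zeta\|p_1\|$, and its other entries are fresh coordinates. Thus $\xi=p_1$ at time $s$. Take one more fresh coordinate $z'$. All these coordinates have profile $h$.

Define the elliptic sector and the relative position

$$G=\Big\{\gamma:\ \gamma_1^2+\frac{\gamma_2^2}{1-\zeta}\le1,\ \ 0\le\zeta\gamma_2\le\gamma_1\Big\},\qquad w=(\langle g_J,\xi\rangle-\ell_1,\ \ell_2-z'),$$

with parameters $\ell_1,\ell_2$. Run the block recursion for $(\xi,z')$ with these prescribed gradients:

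- $(g_i,0)$ on $I_i\cup\{t_i\}$, for $i<J$;
- $(\gamma_1g_J,-\gamma_2)$ on $I_J\cup\{t_J\}$, where $\gamma=\operatorname{proj}_G(w)$.

Put $B=\exp(k^{7/8})$. Adjacent configurations differ in scale by a factor at most $Ck^3$. So for large $k$, all $\|g_i\|$ with $i\ge1$, and also $\|p_1\|/\theta$, lie in $[1/B,B]$. The steps have total size at most $k^4\theta$. By (S3) and (3.1), the blocks have joint norm at most $B^2\theta$. Since $\mu\theta\le e^{-k}$, the total drift has norm at most

$$E=B^3e^{-k}\theta.$$

Since $\theta\ge e^k$, we also have $E\ge B$.

Set $P=\theta\exp(-k^{3/4})$, so that $BE=o(\zeta P)$ and $P=o(\zeta\theta)$ as $k\to\infty$. The model values of $(\langle g_J,\xi\rangle-\zeta P,\ z'+P)$ at step $t_J$ form a bounded continuous function of $(\ell_1,\ell_2)$. Choose a fixed point by Brouwer's theorem. Then $w=(\zeta P,P)$ at step $t_J$.

**Step 3: bending on the last piece.** On this piece, $w$ changes by $-h_t\gamma$ plus drift, and $\gamma\ge0$. So up to step $t_J$, both entries of $w$ stay above $\zeta P/2\ge2$, before and after each drift is added.

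Let $\vartheta=1/(1+\zeta/2)$. We claim that

$$\gamma_2/w_2\le\vartheta\,\gamma_1/w_1.\tag{B.7}$$

This is clear if $\gamma_2=0$. Otherwise the optimality conditions of the projection read

$$w=\gamma+\lambda_1\Big(\gamma_1,\frac{\gamma_2}{1-\zeta}\Big)+\lambda_2(-1,\zeta),\qquad\lambda_1,\lambda_2\ge0.$$

Hence $w_2/\gamma_2-1\ge(1+\zeta)(w_1/\gamma_1-1)$. Since $w_1/\gamma_1\ge2$, (B.7) follows.

By (B.7) and $(1-x)^\vartheta\le1-\vartheta x$, a drift-free step cannot decrease $\log w_2-\vartheta\log w_1$. The drift changes this quantity by at most $4E/(\zeta P)\le1$ in total.

At the start of the piece, $z'=0$, so $w_2=\ell_2$. At that time also $w_1\le h(I_J)+\zeta P+E\le2k^3\theta$ and $\langle g_J,\xi\rangle\ge\bar X_J-E$. Therefore

$$\ell_1\ge\zeta\theta/2,\qquad0\le\ell_2\le eP\Big(\frac{2k^3\theta}{\zeta P}\Big)^{\vartheta}\le\frac{2ek^3}\zeta\,\theta\,e^{-k^{1/4}/3}\le\zeta\ell_1.\tag{B.8}$$

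At step $t_J$, test the projection against $(1-\zeta)(\zeta,1)\in G$. This gives $\zeta\gamma_1+\gamma_2\ge1-\zeta-1/P$, so $\gamma_2\ge1-3\zeta$. Consequently $z'\le\ell_2$ before time $t_J$, and

$$D':=z'_{t_J}-\ell_2\ge(1-3\zeta)h_{t_J}-P-E\ge(1-4\zeta)h_{t_J}.\tag{B.9}$$

**Step 4: a component that produces the model.** Let $\mathsf s_G$ be the support function of $G$. Add the Moreau envelope of

$$\psi(\xi,z')=\max\Big\{\max_{1\le i<J}\langle g_i,\xi\rangle,\ \mathsf s_G(w)\Big\}\ge0.$$

By (B.8), $\mathsf s_G(w)\le\langle g_J,\xi\rangle_+$ whenever $z'=0$. With (B.3), this shows that $\psi=0$ when $z\le\ell$ and the fresh coordinates vanish. So the component vanishes at the origin and preserves $x_0,\dots,x_s$.

Along the model, (B.3) keeps the first entry of $\xi$ at least $-2E\ge-\zeta\|p_1\|$ at every step. Thus $z\ge\ell$, and by (S2) the old component does not act on $z$. It remains to check that the new component has the prescribed gradients.

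At a step in $I_i\cup\{t_i\}$ with $i<J$, the point $\xi$ is within $E$ of $\lambda p_i+(1-\lambda)q_i$ for some $\lambda\in[ck^{-2},1]$. By (B.4),

$$\langle\xi-g_i,\ g_i-g_j\rangle\ge\theta B^{-3}-4BE>0\qquad(0\le j\le J,\ j\ne i).$$

Hence $(g_i,0)\in\partial\psi(\xi-g_i,0)$.

At a step in $I_J\cup\{t_J\}$, we have $\gamma\in\partial\mathsf s_G(w-\gamma)$ and $\mathsf s_G(w-\gamma)\ge w_1-1\ge\zeta P/4$. The point $\xi-\gamma_1g_J$ is within $E$ of a nonnegative multiple of $g_J$. By (B.3), every linear term of $\psi$ is at most $BE<\zeta P/4$ there. So the envelope's gradient is $(\gamma_1g_J,-\gamma_2)$. By induction on time, GD follows the model.

Finally, every subgradient of $\psi$ has $z'$-entry in $[-1,0]$. Since $G$ contains its projection onto the first axis, $\psi$ does not depend on $z'$ when $z'\ge\ell_2$. Suppose the envelope had a negative $z'$-derivative at such a point. Its proximal point would then lie in $\{z'>\ell_2\}$, where that entry of every subgradient is zero, a contradiction. So (S2) holds, and (S3) follows. Thus $z'$ is a signal, and (B.9) gives (B.6). □

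## C Supplying the Coordinates

*Proof of Lem. 2.1.* Put $d_1=(T+1)^4N(N+1)(2T+1)$.

**Step 1: sizes.** We choose $m_t$ and $\mathcal U\ne\{0\}$ satisfying item 1 and the following property:

$(*)$ If $m_r\ge1/N$, then $\mathcal U$ contains a subspace of dimension $d_1$ on which $\langle v,H_rv\rangle\ge\frac12m_r\|v\|^2$.

By (2.1), all eigenvalues are at most $9^N$. A number in $[1/N,9^N]$ falls below $1/N$ after at most $5N$ halvings.

Under (D3), take $m_t=\|H_t\|$ and $\mathcal U=\mathbb R^d$.

Under (D2), start with a common orthonormal eigenbasis. Let $m_t$ be the largest eigenvalue of $H_t$ on the basis vectors still kept. Whenever $m_r\ge1/N$ and fewer than $d_1$ kept vectors have $H_r$-eigenvalue at least $m_r/2$, delete those vectors. Each round at least halves some $m_r$, so there are at most $5N^2$ rounds. Since $d>5N^2d_1$, some vectors survive. Let $\mathcal U$ be their span.

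Under (D1), let $\lambda_j(H)$ denote the $j$-th largest eigenvalue, and put $d_2=d_1+N(T+1)^2$. We may assume $d\ge d_2^{5N^2+1}$. For each $t$, at most $5N$ exponents $i$ satisfy

$$\lambda_{d_2^i}(H_t)\ge1/N\quad\text{and}\quad\lambda_{d_2^{i+1}}(H_t)<\tfrac12\lambda_{d_2^i}(H_t).$$

So some $i\in\{0,\dots,5N^2\}$ satisfies this for no $t$. Put $j=d_2^i$ and $m_t=\lambda_j(H_t)$. Let $\mathcal U$ be the set of all vectors satisfying item 1. It is a subspace of codimension at most $N(T+1)^2j$. It therefore meets the span of the top $d_2j$ eigenvectors of each $H_r$ in dimension at least $d_1$. This gives $(*)$.

**Step 2: equal profiles.** The condition $\mathcal B(v)\perp\mathcal B(v')$ imposes at most $(T+1)^4$ linear constraints on $v$. By $(*)$, for each $r\le N$ with $m_r\ge1/N$ we can pick $(N+1)(2T+1)$ unit vectors in the corresponding subspace, one at a time, so that all chosen blocks are pairwise orthogonal.

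Tverberg's theorem (Tverberg, 1966) states that any $(N+1)(q-1)+1$ or more points of $\mathbb R^N$ can be partitioned into $q$ parts whose convex hulls share a point. Apply it with $q=2T+1$ to the profiles of the vectors chosen for $r$. Call the common point $\omega^{(r)}$. Then $\omega_r^{(r)}\ge m_r/2$, which is item 2.

Let $\mathcal K_i$ be the sum, over all $r$, of the blocks of the vectors in the $i$-th part. A convex combination $h$ of the $\omega^{(r)}$ is also a convex combination, with some weights $\pi_l$, of the profiles of these vectors $v_l$. By orthogonality of their blocks, $v=\sum_l\sqrt{\pi_l}\,v_l$ is a unit vector in $\mathcal U$ with profile $h$. Its block lies in $\mathcal K_i$, which proves item 3. □
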